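\documentclass{birkjour}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{hypothesis}[thm]{Hypothesis}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[The order barrier for numerical Fredholm determinants]
{Reflectionless potentials and the order barrier for numerical Fredholm determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how rapidly quadrature approximations of a Fredholm determinant can
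converge for the Birman--Schwinger operator of a nonzero, real, continuous,
exponentially decaying scalar potential on the line. The error is measured on a
disc of spectral parameters. It is minimized over all $N$-point rules with real
weights that do not depend on the spectral parameter and that satisfy a fixed
stability bound. The rule may be designed for the potential. If the potential is
reflectionless, the smallest error has exact order $N^{-4}$ for the regular
determinant and $N^{-2}$ for the 2-modified determinant. If it is not
reflectionless and vanishes on no interval, the smallest error decays faster than
every power of $N$. For the potential $-\ell(\ell+1)\sech^2x$ with noninteger
$\ell>0$, the smallest error lies between $\exp(-C\log^2N)$ and $\exp(-c\log^2N)$,
and the upper bound is attained with equally spaced nodes and positive weights.
\end{abstract}

\maketitle

\section{Introduction}

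The Fredholm determinant of a Birman--Schwinger operator is an analytic function
whose zeros give the eigenvalues of a differential operator. Jost and
Pais~\cite{JP} identified it with the Jost function, and Gesztesy, Latushkin and
Makarov~\cite{GLM} related it to the Evans function. Bornemann~\cite{Bor} analyzed
its approximation by the determinant of a quadrature matrix. Gallo, Zweck and
Latushkin~\cite{GZL} extended his analysis to exponentially decaying kernels on
the line, and later applied it to Ginzburg--Landau pulses~\cite{GZL2}. Because a
Birman--Schwinger kernel has a corner on the diagonal, their estimate for
Simpson's rule is only of first order. For a hyperbolic secant soliton, however,
they observed fourth-order convergence at an eigenvalue, and found that a grid
adapted to the pulse needed fewer nodes. We ask how much can be gained by adapting
the nodes and weights to the pulse in the best possible way.

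Earlier work on such kernels concerns particular methods. Karambal~\cite{Kar}
observed fourth-order convergence of Gauss--Legendre determinants at a double
eigenvalue and second-order convergence at a regular point, so the error at a
single point can be misleading. Sidi and Pennline~\cite{SP} obtained high-order
methods for the integral equation by adding Euler--Maclaurin corrections to the
trapezoidal rule, and Ford, Pennline, Xu and Zhao~\cite{FPXZ} justified Richardson
extrapolation. In a different setting, Druskin and Knizhnerman~\cite{DK} showed
that a second-order difference scheme on a specially designed grid approximates a
Weyl function exponentially well. We are not aware of an earlier lower bound for
a Birman--Schwinger determinant that allows the rule to be designed for the kernel.

We consider the operator $\mathcal K(\kappa)$ on $L^2(\R)$ with kernel
\begin{equation}\label{kernel}
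\mathsf K(x,y;\kappa)=|V(x)|^{1/2}\,\frac{e^{-\kappa|x-y|}}{2\kappa}\,
|V(y)|^{1/2}\operatorname{sgn}V(y),
\end{equation}
where $V\not\equiv0$ is real, continuous and exponentially decaying, and $\kappa$
lies in $\HH=\{\re\kappa>0\}$. Let $d_p(\kappa)=\det_p(\mathcal I+\mathcal K(\kappa))$
for $p=1,2$. A rule $Q$ with nodes $x_j\in\R$ and weights $w_j\in\R$, both
independent of $\kappa$, gives the matrix
$\mathbf K_Q=[w_j\mathsf K(x_i,x_j;\kappa)]$ and the approximations
\begin{equation}\label{approx}
d_{1,Q}(\kappa)=\det(\mathbf I+\mathbf K_Q),\qquad
d_{2,Q}(\kappa)=e^{-\operatorname{Tr}\mathbf K_Q}\,d_{1,Q}(\kappa).
\end{equation}
Fix $A>\|V\|_{L^1}$ and a closed disc $\Omega\subset\HH$. We call $Q$
\emph{admissible} if it satisfies the stability bound $\sum_j|w_jV(x_j)|\le A$,
and we set
\begin{equation}\label{best}
E_p(Q)=\max_{\Omega}|d_{p,Q}-d_p|,\qquad e_p(N)=\inf_Q E_p(Q),
\end{equation}
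where the infimum is over admissible rules with at most $N$ nodes. This error
includes both the truncation error and the quadrature error of~\cite{GZL}.

Our first main result is that if $V$ is reflectionless, that is, a multisoliton of
the Korteweg--de Vries equation, then
\[
e_1(N)\asymp N^{-4}\qquad\text{and}\qquad e_2(N)\asymp N^{-2}.
\]
So no admissible choice of nodes and weights takes the method of~\cite{GZL} beyond
these orders, even for the single potential $-2\sech^2x$. Our second main result
is that, among potentials that vanish on no interval, only the reflectionless ones
have a finite order barrier. For all the others, $e_p(N)=O(N^{-s})$ for every $s$.
Our third main result is that for $V=-\ell(\ell+1)\sech^2x$ with noninteger $\ell>0$,
\[
\log\bigl(1/e_p(N)\bigr)\asymp\log^2N.
\]
The upper bounds in the first and third results are attained with positive
weights, while the second allows negative weights. The rules in the second and
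third results are constructed using the exact determinant, so these are existence
theorems rather than algorithms. We do not treat methods outside the form
\eqref{approx}, or the non-self-adjoint system used for the experiments
in~\cite{GZL}.

The closest precursor of our first result is the theorem of Killip and
Vi\c{s}an~\cite[Theorem~1.4]{KV} that multisolitons maximize the 2-modified
determinant, for large real $\kappa$, among potentials with prescribed eigenvalues.
Our lower bounds quantify this extremality for point interactions. Informally, the
nodes of a rule reflect waves of high frequency. The resulting error can be
cancelled by reducing the reflection at low frequencies, unless there is none to
reduce.

In section~\ref{sec:point} we express \eqref{approx} in terms of point
interactions and review the scattering theory we need. In section~\ref{sec:identity}
we derive an identity for the logarithm of the determinant. We treat
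reflectionless potentials in section~\ref{sec:barrier} and construct rapidly
convergent rules for the other potentials in section~\ref{sec:super}. Finally, in
section~\ref{sec:sech} we prove the matching lower bound for hyperbolic secant
pulses. Constants $c,C>0$ may depend on $V$, $A$ and $\Omega$, but never on the
rule or on $N$.

\section{Quadrature Rules and Point Interactions}\label{sec:point}

In this section we identify the exact and numerical determinants with Jost
functions. We make the following assumption throughout.

\begin{hypothesis}\label{hyp}
The function $V:\R\to\R$ is continuous, is not identically zero, and satisfies
$|V(x)|\le Ce^{-2a|x|}$ for some $a>0$. Moreover, $A>\|V\|_{L^1}$ and
$\Omega\subset\HH$ is a closed disc of positive radius.
\end{hypothesis}

For a measure $m$ on $\R$, let $\|m\|_\alpha=\int e^{2\alpha|x|}\,d|m|$ and
$\|m\|=\|m\|_0$. Let $\cM$ be the set of real measures with $\|m\|_\alpha<\infty$
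for some $\alpha>0$. We identify $V$ with $V\,dx$, and associate to a rule $Q$ the
measure
\[
m_Q=\sum_j w_jV(x_j)\,\delta_{x_j}.
\]
Let $g(s)=\int_0^se^{-2\kappa t}\,dt$. The Jost solutions of
$-f''+mf=-\kappa^2f$ are $f_\pm(x,\kappa)=e^{\mp\kappa x}y_\pm(x,\kappa)$, where
\begin{equation}\label{volterra}
y_\pm(x)=1+\int_{\pm(t-x)>0} g(|t-x|)\,y_\pm(t)\,dm(t).
\end{equation}
Iteration of \eqref{volterra} gives
\begin{equation}\label{series}
J(\kappa;m):=\int y_\pm\,dm=\sum_{r=1}^\infty\ \int\limits_{t_1<\dots<t_r}
\prod_{i=1}^{r-1}g(t_{i+1}-t_i)\,dm(t_1)\cdots dm(t_r).
\end{equation}
We define
\[
D_1(\kappa;m)=1+\frac{J(\kappa;m)}{2\kappa},\qquad
D_2(\kappa;m)=e^{-m(\R)/2\kappa}D_1(\kappa;m).
\]

\begin{prop}\label{prop:JP}
For $p=1,2$ we have $d_p=D_p(\cdot\,;V)$ and $d_{p,Q}=D_p(\cdot\,;m_Q)$.
\end{prop}

\begin{proof}
The operator $\mathcal K$ is a product of two Hilbert--Schmidt operators, and its
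trace is $\int V/2\kappa$. Similarly, $\operatorname{Tr}\mathbf K_Q=m_Q(\R)/2\kappa$.
For $t_1\le\dots\le t_r$, row reduction gives
\[
\det\Bigl[\frac{e^{-\kappa|t_i-t_j|}}{2\kappa}\Bigr]_{i,j=1}^r
=\frac1{2\kappa}\prod_{i=1}^{r-1}g(t_{i+1}-t_i).
\]
Now insert this into the Fredholm series for $d_1$ and the von Koch series for
$d_{1,Q}$ (see~\cite[Sections 3 and 4]{GZL}).
\end{proof}

\begin{lem}\label{lem:est}
\begin{enumerate}
\item[(1)] If $\re\kappa\ge0$ and $\kappa\neq0$, then $|y_\pm-1|$ and $2|D_1-1|$ are
at most $e^{\|m\|/|\kappa|}-1$. In particular, $J\to m(\R)$ as $\kappa\to\infty$, and
the zeros of $D_1$ in $\HH$ satisfy $|\kappa|\le\|m\|$.
\item[(2)] Let $0<\alpha\le1$, $\re\kappa\ge-\alpha$ and
$\Theta=\exp(\|m\|_\alpha/2\alpha)$. Then $|J|\le2\Theta$. For $\pm x\ge0$ we have
$|y_\pm(x)|\le\Theta$ and $|y_\pm'(x)|\le\Theta\|m\|_\alpha e^{-2\alpha|x|}$. The first
and second derivatives of $m\mapsto J(\kappa;m)$ with respect to
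$\|\cdot\|_\alpha$ have norm at most $\Theta$ and $\Theta/2\alpha$.
\item[(3)] In the setting of \textup{(2)}, let $m'$ be the image of $m$ under a map
that moves each point by at most $h\le1$. Then
$|J(\kappa;m')-J(\kappa;m)|\le Ch\Theta^2$, with an absolute constant $C$.
\end{enumerate}
\end{lem}

\begin{proof}
For (1), use $|g(s)|\le1/|\kappa|$ for $s\ge0$. For (2), use
$|g(s)|\le e^{2\alpha s}/2\alpha$ and $|g'(s)|\le e^{2\alpha s}$. The product in
\eqref{series} is then at most $(2\alpha)^{1-r}e^{2\alpha(t_r-t_1)}$, and
$t_r-t_1\le\sum|t_i|$. So the series is majorized by that of
$2\alpha(e^{\|m\|_\alpha/2\alpha}-1)$. The same argument applies to \eqref{volterra}.

For (3), write the $r$-th term of \eqref{series} as $1/r!$ times the integral over
$\R^r$ of the symmetric extension of the product. This extension is continuous,
and its partial derivatives are bounded by
$2(2\alpha)^{2-r}e^{2\alpha(\max t_i-\min t_i)}$. The term therefore changes by at most
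$Chr(\|m\|_\alpha/2\alpha)^r/r!$. Now sum over $r$, using $r\le2^r$.
\end{proof}

We recall some standard facts of scattering theory~\cite{DT}. Their usual proofs,
based on \eqref{volterra} and Wronskian identities, apply to every $m\in\cM$.
See~\cite{BR} for Schr\"odinger operators with measures.

\begin{enumerate}
\item[(S1)] We have $f_+f_-'-f_+'f_-=2\kappa D_1$. For $\kappa\in\HH$, $y_\pm$ tends to
$1$ at $\pm\infty$ and to $D_1$ at $\mp\infty$, and $y_\pm'$ tends to $0$ at both ends.
These limits are approached exponentially fast.
\item[(S2)] The zeros $\beta_1>\beta_2>\cdots$ of $D_1$ in $\HH$ are real, simple and
finite in number. The negative eigenvalues of $-\partial_x^2+m$ are the numbers
$-\beta_j^2$. Set $\beta_1=0$ if there are none. If $\kappa\in\HH\setminus(0,\beta_1)$,
then $f_+(\cdot,\kappa)$ has no zeros.
\item[(S3)] If $\|m\|_\alpha<\infty$, $|\re z|<\alpha$ and $z\ne0$, then
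\begin{equation}\label{connect}
\begin{aligned}
f_+(x,z)&=D_1(z)f_-(x,-z)+b(z)f_-(x,z),\\
f_-(x,-z)&=D_1(-z)f_+(x,z)-b(z)f_+(x,-z).
\end{aligned}
\end{equation}
Here $-2zb(z)=\int e^{-2zx}y_+(x,z)\,dm(x)$ is the Wronskian of $f_+(\cdot,z)$ and
$f_-(\cdot,-z)$, and is analytic in the strip. For real $k\ne0$ we have
$b(-ik)=\overline{b(ik)}$ and $|D_1(ik)|^2=1+|b(ik)|^2$.
\end{enumerate}

The function $D_1$ has no zeros on the imaginary axis, has at most a simple pole
at $0$, and tends to $1$ at infinity. So for $\kappa>\beta_1$ the Poisson--Jensen
formula gives
\begin{equation}\label{PJ}
\frac{\log D_1(\kappa)}{\kappa}=-\sum_j\int_0^{\beta_j}\frac{2\,dt}{\kappa^2-t^2}
+\frac1\pi\int_0^\infty\frac{\log(1+|b(ik)|^2)}{\kappa^2+k^2}\,dk .
\end{equation}
The potential is \emph{reflectionless} if $b\equiv0$. For
$V_\ell=-\ell(\ell+1)\sech^2x$ with $\ell>0$, it is classical~\cite[Chapter 3]{DJ} that
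\begin{equation}\label{PT}
d_1(\kappa)=\frac{\Gamma(\kappa)\Gamma(\kappa+1)}{\Gamma(\kappa-\ell)\Gamma(\kappa+\ell+1)},
\qquad b(z)=\frac{\sin\pi\ell}{\sin\pi z}.
\end{equation}

\section{An Identity for the Logarithm of the Determinant}\label{sec:identity}

In this section we express differences of logarithms of the determinant as
integrals of squares. The identity is a deterministic version of a calculation of
Kotani~\cite{Kot}. A related description of spectral entropy is due to Bessonov
and Denisov~\cite{BD}.

Let $m\in\cM$ and $\kappa\in\HH\setminus(0,\beta_1]$. The Weyl function $M=-f_+'/f_+$
satisfies the Riccati equation
\begin{equation}\label{riccati}
M'=M^2-\kappa^2-m
\end{equation}
in the sense of distributions. By (S1) and (S2), the function
$\Delta=M-\kappa=-y_+'/y_+$ decays exponentially, and $\int\Delta\,dx$ is the analytic
branch of $\log D_1$ that is real for real $\kappa$. With this branch, we set
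\[
\Psi_p(s)=2\kappa\log D_p(\kappa;m),\qquad
s=\kappa^2\in\mathbb C\setminus(-\infty,\beta_1^2].
\]

\begin{prop}\label{prop:identity}
We have $\Psi_2(\kappa^2)=-\int\Delta^2\,dx$. Suppose that
$\kappa_1\ne\kappa_2$ in $\HH\setminus(0,\beta_1]$ are both real or are complex
conjugates, and let $M_i$, $\Delta_i$ correspond to $\kappa_i$. Then
$v=(M_1-M_2)/(\kappa_1-\kappa_2)$ is positive, and for $p=1,2$,
\begin{equation}\label{twopoint}
\frac{\Psi_p(\kappa_1^2)-\Psi_p(\kappa_2^2)}{\kappa_1^2-\kappa_2^2}
=\int_\R\frac{(v-1)^2}{v}\,dx .
\end{equation}
In particular, $\im\Psi_p(s)\ge0$ when $\im s>0$.
\end{prop}

\begin{proof}
By \eqref{riccati}, $m=-\Delta'+2\kappa\Delta+\Delta^2$. Integration gives the formula
for $\Psi_2=\Psi_1-m(\R)$. Let $f_i=f_+(\cdot,\kappa_i)$ and $\sigma=\kappa_1+\kappa_2$.
Integrating the derivative of the Wronskian of $f_1$ and $f_2$, we find that
\begin{equation}\label{vpos}
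v(x)=\sigma\int_x^\infty\frac{f_1(t)f_2(t)}{f_1(x)f_2(x)}\,dt>0.
\end{equation}
Hence $v'=(M_1+M_2)v-\sigma$, and so
\begin{equation}\label{sumdiff}
\Delta_1-\Delta_2=(\kappa_1-\kappa_2)(v-1),\qquad
\Delta_1+\Delta_2=\frac{v'-\sigma(v-1)}{v}.
\end{equation}
Multiply these equations and integrate. The term $(v-1)v'/v=(v-\log v)'$
contributes nothing, because $v(\pm\infty)=1$.
\end{proof}

Next we recall the Darboux transformation that removes an eigenvalue
(see~\cite{DT}), and check it for measures. Let
\[
B_p(\kappa,\beta)=\frac{\kappa-\beta}{\kappa+\beta}\,e^{2(p-1)\beta/\kappa}.
\]

\begin{lem}\label{lem:darboux}
Let $\beta>0$ be the largest zero of $D_1(\cdot\,;m)$, and let $q=-f_+'/f_+$ at
$\kappa=\beta$. Then $\widetilde m=-m+2(q^2-\beta^2)$ belongs to $\cM$, and
$D_p(\kappa;\widetilde m)=D_p(\kappa;m)/B_p(\kappa,\beta)$.
\end{lem}

\begin{proof}
Since $f_+(\cdot,\beta)$ is a multiple of $f_-(\cdot,\beta)$, we have $q\to\pm\beta$
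exponentially as $x\to\pm\infty$. Thus $\widetilde m\in\cM$. By \eqref{riccati},
$\widetilde m=m+2q'$, so $\widetilde m(\R)=m(\R)+4\beta$. For $f=f_+(\cdot,\kappa)$, the
function $\varphi=f'+qf$ satisfies $\varphi'=(\kappa^2-\beta^2)f+q\varphi$, and hence
$\varphi''=(\kappa^2+\widetilde m)\varphi$. Finally, $e^{\kappa x}\varphi$ tends to
$\beta-\kappa$ at $+\infty$ and to $-(\kappa+\beta)D_1(\kappa;m)$ at $-\infty$. The result
follows from (S1).
\end{proof}

\begin{rem}\label{rem:soliton}
If $V$ is reflectionless, then $d_1=\prod_{j=1}^nB_1(\cdot,\beta_j)$ by \eqref{PJ}.
Removing all $n$ zeros leaves a measure with $J\equiv0$, hence with total mass zero
and $\Psi_2\equiv0$. By Proposition~\ref{prop:identity} this measure vanishes.
Therefore $n\ge1$ and $d_p=\prod_jB_p(\cdot,\beta_j)$ for $p=1,2$. If $q_j$ is the
function used in the $j$-th step, then $V$ and each $q_j'$ are linear combinations
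of the functions $q_i^2-\beta_i^2$. This gives the well-known fact that $V$ is smooth
and that all its derivatives decay exponentially.
\end{rem}

\section{Quadrature Error for Reflectionless Potentials}\label{sec:barrier}

We can now state our first main result.

\begin{thm}\label{thm:barrier}
Suppose that Hypothesis~\ref{hyp} holds and that $V$ is reflectionless. Then for
all sufficiently large $N$,
\[
cN^{-4}\le e_1(N)\le CN^{-4},\qquad cN^{-2}\le e_2(N)\le CN^{-2}.
\]
The upper bounds are attained by a rule with positive weights.
\end{thm}

\begin{rem}
For admissible rules, $E_2(Q)\le C(E_1(Q)+|m_Q(\R)-\int V|)$. So if $V$ is
reflectionless, admissible rules that integrate $V$ itself with error $o(N^{-2})$
have $E_1(Q)\ge cN^{-2}$. This applies, for example, to the uniform composite
Simpson's rule on $[-\log^2N,\log^2N]$. To compute the regular determinant to
fourth order, a rule must make an error of order at least $N^{-2}$ in the trace.
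\end{rem}

\begin{proof}[Proof of the lower bounds]
Let $r=3-p$. If the bound fails, there is a sequence of admissible rules with
$N\to\infty$ and $E:=E_p(Q)=o(N^{-2r})$. By shrinking $\Omega$ and using complex
conjugation, we may assume that $\im\kappa>0$ on $\Omega$.

First, we remove the eigenvalues. By Lemma~\ref{lem:est}(1) and Vitali's theorem,
$d_{p,Q}\to d_p$ locally uniformly in $\HH$. Let $\beta_1>\dots>\beta_n$ be the zeros
of $d_p$ and let $\beta_*=\beta_n/2$. By Hurwitz's theorem, $d_{p,Q}$ eventually has
exactly $n$ zeros in $[\beta_*,\infty)$, namely $\widetilde\beta_j=\beta_j+\delta_j$ with
$\delta=(\delta_j)\to0$. Starting with $m_0=m_Q$, apply Lemma~\ref{lem:darboux} $n$
times to obtain
\begin{equation}\label{chain}
m_j=-m_{j-1}+2(q_j^2-\widetilde\beta_j^2),\qquad
q_j'=q_j^2-\widetilde\beta_j^2-m_{j-1}.
\end{equation}
Let $\Psi$ be the function $\Psi_p$ for the measure $m_n$. It is analytic on
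$\Sigma=\mathbb C\setminus(-\infty,\beta_*^2]$. We have
\[
D_p(\kappa;m_n)=\frac{d_{p,Q}(\kappa)}{d_p(\kappa)}
\prod_{j=1}^n\frac{B_p(\kappa,\beta_j)}{B_p(\kappa,\widetilde\beta_j)} .
\]
This tends to $1$ locally uniformly in $\HH$, where we use the maximum principle
near the points $\beta_j$. So on $\Omega$ the logarithm in $\Psi$ is eventually the
principal one, and Taylor expansion in $\delta$ gives
\begin{equation}\label{Psiexp}
\Psi(s)=\sum_{j=1}^n4\delta_j\Bigl(\frac{s}{s-\beta_j^2}+1-p\Bigr)+O(E+|\delta|^2),
\qquad\sqrt s\in\Omega.
\end{equation}

Next, we show that $\Psi=O(E)$ locally uniformly in $\Sigma$. By
Proposition~\ref{prop:identity}, $\Psi$ has a Nevanlinna representation
\[
\Psi(s)=c_0+\int_{[-\infty,\beta_*^2]}\frac{1+ts}{t-s}\,d\mu(t),
\qquad c_0\in\R,\quad\mu\ge0.
\]
Taking imaginary and then real parts at one point $s_0$ with $\sqrt{s_0}\in\Omega$
gives $|c_0|+\|\mu\|\le C|\Psi(s_0)|$. Hence $\Psi=O(E+|\delta|)$ locally uniformly
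in $\Sigma$. Suppose that $E/|\delta|\to0$ along a subsequence. By Montel's theorem,
a further subsequence of $\Psi/|\delta|$ converges to a function analytic in
$\Sigma$. By \eqref{Psiexp}, this limit is a rational function with a pole at one of
the points $\beta_j^2\in\Sigma$, which is impossible. Thus $|\delta|=O(E)$ and
$\Psi=O(E)$.

Now let $M_i$, $\Delta_i$ and $v$ be as in Proposition~\ref{prop:identity}, for the
measure $m_n$ and the points $\kappa_i=A+i$, $i=1,2$. We need bounds on these
functions that are uniform in $x$ and $N$. Suppose that $M$ is a real, locally
bounded solution of \eqref{riccati} on $\R$, that $\kappa$ is real, and that
$|m|(I)\le A'$ for all intervals $I$ of length $2$. For any $x_0$, the function
$P(x)=M(x)+\int_{x_0}^xdm$ is absolutely continuous, and
\[
P'\ge\tfrac12P^2-A'^2-\kappa^2\quad\text{on }[x_0-1,x_0+1].
\]
If $|P(x_0)|$ were too large, $P$ would blow up on one side of $x_0$ within this
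interval. So $|M|$ is bounded in terms of $A'$ and $\kappa$. Applying this
inductively in \eqref{chain}, we find that $q_1,\dots,q_n,M_1,M_2$ are uniformly
bounded. Between the nodes, $m_0=0$ and these functions solve a polynomial system
of differential equations with bounded coefficients. So their first three
derivatives are uniformly bounded there. Moreover, $c\le v\le C$, where the lower
bound follows from \eqref{vpos} and the bound on $M_1+M_2$.

Proposition~\ref{prop:identity} now gives $\|\phi\|_{L^2}^2\le CE=o(N^{-2r})$, where
$\phi=v-1$ if $p=1$ and $\phi=\Delta_1$ if $p=2$. Let a dot denote differentiation
between the nodes. By \eqref{sumdiff},
\[
|\Delta_1|+|\dot\Delta_1|\le C(|v-1|+|\dot v|+|\ddot v|).
\]
In both cases, Lemma~\ref{lem:inverse} below therefore shows that
\[
\eta:=\sup_{|I|=1}\int_I\bigl(\Delta_1^2+\dot\Delta_1^2\bigr)\,dx\to0.
\]

Finally, the singular part of $m_n$ is $(-1)^nm_Q$. So by \eqref{riccati},
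$\Delta_1'=\dot\Delta_1-(-1)^nm_Q$ as distributions. Let $\psi$ be the ground state
of $-\partial_x^2+m_Q$. Using the Sobolev inequality on each unit interval, we obtain
\begin{align*}
\int\bigl(\psi'^2+\widetilde\beta_1^2\psi^2\bigr)\,dx
=\Bigl|\int\psi^2\,dm_Q\Bigr|
&=\Bigl|\int\bigl(\dot\Delta_1\psi^2+2\Delta_1\psi\psi'\bigr)\,dx\Bigr|\\
&\le C\eta^{1/2}\|\psi\|_{H^1}^2 .
\end{align*}
Since $\widetilde\beta_1\to\beta_1>0$ and $\eta\to0$, this is a contradiction.
\end{proof}

The number of nodes entered the proof only through the following inverse inequality.

\begin{lem}\label{lem:inverse}
Let $r\ge1$. Suppose that, away from at most $N$ points, $\phi\in L^2(\R)$ is of
class $C^{r+1}$ and $|\phi^{(i)}|\le C_0$ for $0\le i\le r+1$. Let
$\Phi=\sum_{i=0}^r|\phi^{(i)}|$ and $\theta=2/(2r+1)$. Then for each unit interval $I$,
\[
\int_I\Phi^2\,dx\le C(r,C_0)\bigl((N^r\|\phi\|_{L^2})^\theta+N^{-\theta}\bigr).
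\]
\end{lem}

\begin{proof}
Divide $I$ into at most $2N$ intervals $I_j$ of length $h_j\le1/N$, with no
exceptional point in their interiors. Compare $\phi$ on $I_j$ with a Taylor
polynomial of degree $r$. By scaling and the equivalence of norms on polynomials,
$\sup_{I_j}\Phi\le C(h_j^{-r-1/2}\|\phi\|_{L^2(I_j)}+h_j)$. Since $\Phi$ is bounded,
\[
\int_{I_j}\Phi^2\le C\int_{I_j}\Phi^\theta
\le C\bigl(\|\phi\|_{L^2(I_j)}^\theta+h_jN^{-\theta}\bigr).
\]
By H\"older's inequality,
$\sum_j\|\phi\|_{L^2(I_j)}^\theta\le(2N)^{r\theta}\|\phi\|_{L^2}^\theta$.
\end{proof}

For the upper bounds we absorb the leading Euler--Maclaurin correction
(cf.~\cite{SP}) into the weights. This is the classical device of Numerov.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:barrier}]
By Remark~\ref{rem:soliton} we may decrease $a$ so that $V^{(i)}=O(e^{-2a|x|})$ for
$i\le4$. Let $X(t)=(6/a)\operatorname{artanh}t$, $\tau=2/(N+1)$ and $t_j=-1+j\tau$.
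For $1\le j\le N$ set
\[
x_j=X(t_j),\qquad h_j=\tau X'(t_j),\qquad w_j=\frac{h_j}{1-h_j^2V(x_j)/12}.
\]
We have $V^{(i)}(X(t))=O((1-|t|)^6)$ for $i\le4$ and $X^{(i)}(t)=O((1-|t|)^{-i})$ for
$i\ge1$. Thus $w_j=h_j(1+O(\tau^2))$, and for large $N$ the rule is admissible and has
positive weights.

Let $y=y_+$ for the potential $V$, with $\kappa\in\Omega$. The functions $y$ and $y'$
are bounded, and $y''=2\kappa y'+Vy$, so $y$ has four bounded derivatives. Therefore
\[
G_i(t)=g(X(t)-x_i)\,V(X(t))\,y(X(t))\,X'(t)
\]
has four derivatives on $[t_i,1]$ that are bounded uniformly in $i$ and $N$. Also
$G_i(t_i)=G_i(1)=G_i'(1)=0$ and $\tau^2G_i'(t_i)=h_i^2V(x_i)y(x_i)$. Let
$z_i=(1-h_i^2V(x_i)/12)\,y(x_i)$, so that $w_jz_j=h_jy(x_j)$. The Euler--Maclaurin
formula, applied to \eqref{volterra}, gives
\[
z_i=1+\sum_{j>i}g(x_j-x_i)\,w_jV(x_j)\,z_j+O(\tau^4).
\]
Without the remainder, this is \eqref{volterra} for $m_Q$. By the discrete Gronwall
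inequality, $z_i$ differs from the solution of that equation by $O(\tau^4)$. Hence
\[
J(\kappa;m_Q)=\sum_jh_jV(x_j)y(x_j)+O(\tau^4)=J(\kappa;V)+O(\tau^4),
\]
by the Euler--Maclaurin formula on $[-1,1]$. In the same way,
$m_Q(\R)=\int V+O(\tau^2)$. Both upper bounds follow from Proposition~\ref{prop:JP}.
\end{proof}

\section{Superalgebraic Convergence}\label{sec:super}

In this section we show that any reflection removes the barrier. We perturb $V$
slightly before discretizing it, in such a way that $d_{1,Q}-d_1$ has a zero of
high order at $\kappa=2$.

\begin{thm}\label{thm:super}
Suppose that Hypothesis~\ref{hyp} holds, and let $p=1$ or $2$.
\begin{enumerate}
\item[(I)] If $V$ is not reflectionless and does not vanish identically on any
interval, then $e_p(N)=O(N^{-s})$ for every $s>0$.
\item[(II)] If $V=V_\ell$ with noninteger $\ell>0$, then for all large $N$ there is an
admissible rule with $N$ equally spaced nodes and positive weights such that
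$E_p(Q)\le\exp(-c\log^2N)$.
\end{enumerate}
\end{thm}

We treat the two cases together. Let $0<\epsilon\le\epsilon_0$, where
$\epsilon_0=\epsilon_0(V)$ is small, and let $n\ge\epsilon^{-2}$ be an integer. We write
$X\preceq Y$ if $X\le e^{C\epsilon n}Y$, with $C$ independent of $\epsilon$ and $n$.
Thus $n\preceq1$ and $e^{1/\epsilon}\preceq1$. Set
\[
(\gamma,\alpha)=\begin{cases}(0,\epsilon)&\text{in case (I)},\\
(1,1-3\epsilon)&\text{in case (II)},\end{cases}
\qquad\alpha'=\alpha+\epsilon,\qquad\zeta=\frac{\kappa-2}{\kappa+2+2\gamma}.
\]
In both cases,
\begin{equation}\label{Vdecay}
|V(x)|\le Ce^{-2(\alpha+3\epsilon)|x|},\qquad\exp(\|V\|_{\alpha'}/\alpha)\preceq1.
\end{equation}
On the half-plane $S=\{\re\kappa\ge-\alpha'\}$ we have $|\zeta|\le1+3\epsilon$. The
disc $U=\{|\zeta|\le1-2\epsilon\}$ lies in $\{\re\kappa\ge-\alpha,\ |\kappa|\le C/\epsilon\}$.

For a function $F(\kappa)$ with expansion $\sum c_j\zeta^j$ at $\kappa=2$ and a limit as
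$\kappa\to+\infty$, let
\[
\cT F=(c_0,\dots,c_{n-1},F(+\infty)).
\]
We use the maximum norm on $\R^{n+1}$. If $F$ is analytic on $U$, Cauchy's
estimate gives
\begin{equation}\label{Tbound}
|\cT F|\preceq\max_U|F|+|F(+\infty)|.
\end{equation}
From now on $f_\pm$ and $b$ belong to $V$, and $W=2\kappa d_1$. By \eqref{series},
the derivative of $J$ at $V$ in the direction $u$ is
$\cL u(\kappa)=\int f_+f_-u\,dx$. We also use the Poisson integral
\[
\cP\psi(\kappa)=\frac1\pi\int_\R\frac{\kappa\,\psi(ik)}{\kappa^2+k^2}\,dk,
\qquad\kappa\in\HH.
\]
It reproduces functions that are bounded and analytic on $\overline\HH$, and it
annihilates bounded odd functions. If $\psi$ is integrable on the imaginary axis,
then $W\cP\psi\to\frac2\pi\int\psi(ik)\,dk$ as $\kappa\to+\infty$.

To invert $\cL$ we use derivatives of products of Jost solutions, which are a
standard tool in inverse scattering (see Sachs~\cite{Sac}).

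\begin{lem}\label{lem:squares}
Let $\phi$ be analytic on the strip $|\re z|\le\alpha'$, with
$\phi(\bar z)=\overline{\phi(z)}$ and $|\phi(z)|\preceq|z|(1+|z|)^{-4}$. Let
$P(x,z)=f_+(x,z)f_-(x,-z)$. Then
\[
u_\phi(x)=-\frac1\pi\int_\R\phi(ik)\,\partial_xP(x,ik)\,dk
\]
is real and continuous, $|u_\phi(x)|\preceq e^{-2\alpha'|x|}$, and
$\cL u_\phi=W\,\cP(b\phi)$ on $\HH$.
\end{lem}

\begin{proof}
Evaluating Wronskians at $x=0$ and using Lemma~\ref{lem:est}(2), we have
$|zd_1(\pm z)|+|zb(z)|\preceq1+|z|$ on the strip. By \eqref{connect},
\[
P=d_1(-z)\,e^{-2zx}y_+(x,z)^2-b(z)\,y_+(x,z)y_+(x,-z).
\]
For $x\ge0$, move the contour to $\re z=\alpha'$ in the first term, and use the bound
on $y_+'$ in the second. The zero of $\phi$ cancels the pole at $z=0$, and we obtain
the bound on $u_\phi$. For $x\le0$, use the other equation in \eqref{connect} and move
the contour to $\re z=-\alpha'$.

Now fix $\kappa>0$ and let $z=ik$ and $Y=f_+(\cdot,\kappa)f_-(\cdot,\kappa)$. Let
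$\omega_\pm$ be the Wronskian of $f_\pm(\cdot,\kappa)$ and $f_\pm(\cdot,\pm z)$. Then
$(\omega_+\omega_-)'=(z^2-\kappa^2)(YP'-Y'P)$. Therefore $2YP'=Z'$, where
\[
Z=YP+\frac{\omega_+\omega_-}{z^2-\kappa^2}.
\]
By (S1) and \eqref{connect}, $Z=O(1+1/|k|)$ uniformly in $x$, and
\[
Z=2d_1(\kappa)\,d_1(\mp z)\,e^{-2zx}\mp\frac{W(\kappa)\,b(z)}{\kappa\pm z}+o(1),
\qquad x\to\pm\infty.
\]
Multiply $Z'$ by $-\phi(ik)/2\pi$, integrate over $k\in\R$ and $|x|\le x_0$, and let
$x_0\to\infty$. The oscillatory terms disappear by the Riemann--Lebesgue lemma, and
the $o(1)$ terms by dominated convergence. What remains is
$W(\kappa)\cP(b\phi)(\kappa)$.
\end{proof}

\begin{prop}\label{prop:inverse}
In case \textup{(I)}, suppose in addition that $n\ge n_0(\epsilon,V)$. In both cases
there is a linear map $\cR$ from $\R^{n+1}$ to the real continuous functions such that
\[
|\cR\mathbf c(x)|\preceq|\mathbf c|\,e^{-2\alpha'|x|},\qquad
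|\cT\cL\cR\mathbf c-\mathbf c|\le\tfrac12|\mathbf c|.
\]
\end{prop}

\begin{proof}
Each step below is linear in $\mathbf c=(c_0,\dots,c_n)$, so we assume that
$|\mathbf c|=1$.

First, we deal with the zeros $\kappa_i$ of $W$ in $S$. For small $\epsilon_0$, they are
real, simple and independent of $\epsilon$. In case (I) they are the $\beta_j$ and
possibly $0$, since $|W(ik)|\ge2|k|$ and $W=2\kappa+O(1)$ for $\re\kappa\ge-a/2$. In
case (II) they are given by \eqref{PT}, and $W\sim2\kappa$ at infinity in
$\re\kappa\ge-1$. In both cases $|W|\ge c\epsilon(1+|\kappa|)$ on $S$ outside the discs
$|\kappa-\kappa_i|<\epsilon$.

At $\kappa_i$, the product $f_+f_-$ is asymptotic to a nonzero multiple of
$e^{-2\kappa_ix}$ as $x\to+\infty$. These products are thus linearly independent, so
there are fixed real $u_i\in C_c(\R)$ with $\cL u_i(\kappa_j)=\delta_{ij}$. Set
\[
H=\sum_{j<n}c_j\zeta^j,\qquad u_*=\sum_iH(\kappa_i)u_i,\qquad F=\frac{H-\cL u_*}{W}.
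\]
Then $F$ is analytic on $S$, and $|F|\preceq(1+|\kappa|)^{-1}$ there by the maximum
principle.

Next, we suppress high frequencies. Let $\nu=\lceil1/\epsilon\rceil$ and
$r=\lceil K\epsilon n\rceil$, where $K\ge1$ will be chosen below, and define
\[
G=I(\zeta^\nu),\qquad I(t)=\frac{(2r+1)!}{(r!)^2}\int_0^ts^r(1-s)^r\,ds.
\]
Then $G$ vanishes to order $\nu(r+1)>n$ at $\kappa=2$. On $S$ we have
$|\zeta^\nu|\le C$ and $|1-\zeta^\nu|\le C/(\epsilon|\kappa|)$. Since $1-I(t)=I(1-t)$,
\begin{equation}\label{Gbound}
|1-G|\le\bigl(C_1\min\{1,(\epsilon|\kappa|)^{-1}\}\bigr)^{r+1}\quad\text{on }S,
\end{equation}
with an absolute constant $C_1\ge1$. Let
\[
F_\infty=\Bigl(c_n-\int u_*\Bigr)\frac{\kappa}{2(\kappa^2-4)},\qquad
\psi=(1-G)(F-F_\infty).
\]
The function $\psi+F_\infty=F-G(F-F_\infty)$ is bounded and analytic on $S$, and it
differs from $F$ by $O(\zeta^n)$ at $\kappa=2$. Since $F_\infty$ is odd,
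$\cP\psi=\psi+F_\infty$. Also $\psi=O(\kappa^{-2})$ at infinity. Consequently,
\begin{equation}\label{exactdata}
\cT(\cL u_*+W\cP\psi)=\mathbf c.
\end{equation}
Let $R=eC_1/\epsilon$. By \eqref{Gbound}, on the strip $|\re z|\le\alpha'$ we have
\begin{equation}\label{psibound}
(1+|z|)^2|\psi(z)|\preceq\begin{cases}C_1^r,&|z|\le R,\\e^{-r},&|z|\ge R,\end{cases}
\end{equation}
with constants independent of $K$. We will take $\cR\mathbf c=u_*+u_\phi$. By
\eqref{exactdata}, it remains to find $\phi$ as in Lemma~\ref{lem:squares} such that
\begin{equation}\label{goal}
\bigl|\cT\bigl(W\cP(\psi-b\phi)\bigr)\bigr|\le\tfrac12 .
\end{equation}

\emph{Case} (I). Take $K=1$, and let
\[
t=\frac4{4-z^2},\qquad\phi(z)=\frac{-z^2b(-z)}{(4-z^2)^3}\,\tau(t),\qquad
\rho(k)=\frac{k^2|b(ik)|^2}{(4+k^2)^3},
\]
where $\tau$ is a real polynomial of degree at most $n$. For $z=ik$ we have
$t\in(0,1]$ and $b\phi=\rho\tau$. Since $zb(z)$ is analytic and not identically zero,
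$\rho>0$ almost everywhere. So there is a unique $\tau$ with
\[
\int\rho\,\tau\,t^j\,dk=\int\psi(ik)\,t^j\,dk,\qquad0\le j\le n.
\]
The equations with $j\ge1$ say that $\cP(\psi-b\phi)$ vanishes to order $n$ at
$\kappa=2$. The equation with $j=0$ says that $W\cP(\psi-b\phi)$ vanishes at
$+\infty$. Thus the left side of \eqref{goal} is zero.

To bound $\|\tau\|=\max_{[0,1]}|\tau|$, observe that
\[
X:=\int\rho\,\tau^2\,dk=\int\psi\,\tau\,dk\preceq\|\tau\|.
\]
The image of $\rho\,dk$ under $k\mapsto t$ has density at least some
$\eta(\epsilon,V)>0$ outside a subset of $[0,1]$ of measure $\epsilon^2/2$. By
Chebyshev's inequality, $\tau^2\le2X/(\eta\epsilon^2)$ outside a set of measure at
most $\epsilon^2$. The Remez inequality~\cite[Theorem~5.1.1]{BE} bounds $\|\tau\|$ by
$\bigl(\frac{1+\epsilon}{1-\epsilon}\bigr)^n$ times the supremum of $|\tau|$ over any
subset of $[0,1]$ of measure at least $1-\epsilon^2$. Choose $n_0$ so that
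$2/(\eta\epsilon^2)\le e^{\epsilon n_0}$. Then $\|\tau\|^2\preceq X$, and so
$\|\tau\|\preceq1$. Finally, $t=(2-\zeta-\zeta^{-1})/4$, so that $\tau$ is a Laurent
polynomial in $\zeta$. By the maximum principle,
$|\tau|\le(1+3\epsilon)^n\|\tau\|$ on the strip. This gives the required bound on $\phi$.

\emph{Case} (II). Let $\eta=(eC_1)^{-r}$, $\chi(z)=(1+\eta\cos z)^{-4}$ and
$\phi=\chi\psi/b$. On the strip, $\re\cos z\ge\cos(1)\cosh(\im z)$. Hence $|\chi|\le1$
and $|1-\chi|\le4\eta|\cos z|$. Since $e^R\preceq1$, it follows from \eqref{psibound}
that $\psi_1=\psi-b\phi=(1-\chi)\psi$ satisfies
\[
|\psi_1(z)|\preceq e^{-r}(1+|z|)^{-2}
\]
on the whole strip. In the formula
\[
\cP\psi_1(\kappa)=\frac1{2\pi i}\int_{i\R}\frac{\psi_1(z)+\psi_1(-z)}{\kappa-z}\,dz,
\]
move the contour to $\re z=-\alpha'$. This continues $\cP\psi_1$ to $U$, where
$|W\cP\psi_1|\preceq e^{-r}$. By \eqref{Tbound}, the left side of \eqref{goal} is
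$\preceq e^{-r}$, with a constant independent of $K$. So \eqref{goal} holds for a fixed
large $K$. For this $K$, \eqref{PT} gives
$|\phi(z)|\preceq|z|e^{-(4-\pi)|\im z|}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:super}]
Let $L=\Lambda n$ and $\delta=e^{-5\epsilon L}$, where $\Lambda$ is a large constant
independent of $\epsilon$ and $n$. Suppose that $N\ge2Le^{6\epsilon L}$. Divide $[-L,L]$
into $N$ equal intervals $I_j$, and choose $x_j\in I_j$ with $V(x_j)\ne0$. In case (II)
choose the midpoints. For $|\mathbf c|\le\delta$, let $u=\cR\mathbf c$ and let
$Q(\mathbf c)$ be the rule with weights
\[
w_j=\frac1{V(x_j)}\int_{I_j}(V+u)\,dx.
\]
We have $\|u\|_\alpha\preceq\delta$. So for large $\Lambda$, $\|u\|_\alpha\le1$ and the
rule is admissible. In case (II),
$|u/V|\preceq\delta e^{4\epsilon L}=e^{-\epsilon L}$ on $[-L,L]$, so for large $\Lambda$ the
weights are positive.

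The measure $m_{Q(\mathbf c)}$ is obtained by truncating $V+u$ to $[-L,L]$ and then
moving mass by at most $2L/N$. By Lemma~\ref{lem:est} and \eqref{Vdecay}, for
$\re\kappa\ge-\alpha$,
\begin{align*}
|J(\kappa;m_{Q(\mathbf c)})-J(\kappa;V)-\cL u(\kappa)|
&\preceq\delta^2+\bigl(e^{-6\epsilon L}+\delta e^{-2\epsilon L}\bigr)+\frac LN\\
&\preceq\delta e^{-\epsilon L},
\end{align*}
with constants independent of $\Lambda$. By \eqref{Tbound} and
Proposition~\ref{prop:inverse}, for large $\Lambda$ the continuous map
\[
\mathbf c\mapsto\mathbf c-\cT\bigl(J(\cdot\,;m_{Q(\mathbf c)})-J(\cdot\,;V)\bigr)
\]
sends the cube $|\mathbf c|\le\delta$ into itself. By Brouwer's theorem it has a fixed
point. For the corresponding rule $Q$, the function $d_{1,Q}-d_1$ vanishes to order
at least $n$ at $\kappa=2$, and $m_Q(\R)=\int V$.

Choose $\sigma>0$ so that the half-plane $\re\kappa>\sigma$ contains $\Omega$ and $2$.
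By Lemma~\ref{lem:est}(1), $|d_{1,Q}-d_1|\le C$ on this half-plane, and the Schwarz
lemma gives $E_1(Q)\le Ce^{-cn}$. Since $m_Q(\R)=\int V$, the same bound holds for
$E_2(Q)$. Thus there is a rule with
\[
E_p(Q)\le Ce^{-cn}\quad\text{whenever}\quad N\ge e^{C_2\epsilon n},
\]
where the constants are independent of $\epsilon$ and $n$. In case (I), fix $\epsilon$
and take $n=\lfloor\log N/(C_2\epsilon)\rfloor$, which exceeds $n_0$ and
$\epsilon^{-2}$ for large $N$. Then $e_p(N)=O(N^{-c/(C_2\epsilon)})$, and $\epsilon$ is
arbitrarily small. In case (II), take $1/\epsilon=\lfloor\log N/C_2\rfloor$ and
$n=\epsilon^{-2}$.
\end{proof}

\section{The Optimal Rate for Hyperbolic Secant Pulses}\label{sec:sech}

In this section we show that the exponent $\log^2N$ in Theorem~\ref{thm:super}
cannot be improved. The obstruction is that the potential reflects very little at
frequencies much larger than $\log N$.

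\begin{thm}\label{thm:log}
Suppose that Hypothesis~\ref{hyp} holds, that $-\partial_x^2+V$ has a negative
eigenvalue, and that $|b(ik)|\le Ce^{-ck}$ for $k\ge1$. Then
$e_p(N)\ge\exp(-C\log^2N)$ for $p=1,2$ and all large $N$.
\end{thm}

\begin{proof}
Let $Q$ be admissible with at most $N$ nodes. Write $m=m_Q$ and $E=E_p(Q)$, and let
$b_Q$ be the coefficient $b$ for $m$. We may assume that $E$ is smaller than a fixed
small constant. By the theorems of Vitali and Hurwitz, $-\partial_x^2+m$ then has an
eigenvalue below $-c$. A real eigenfunction with $\|\psi\|_{H^1}=1$ satisfies
$|\int\psi^2\,dm|\ge c$.

First, we show that $m$ reflects at high frequencies. Let $h=N^{-3}$ and
$\varphi(x)=h^{-1}(1-|x|/h)_+$. Since $\psi^2$ is bounded and H\"older continuous of
order $1/2$, with absolute constants, $\|m*\varphi\|_{L^1}\ge c$ for large $N$. The
support of $m*\varphi$ has measure at most $2Nh$, so $\|m*\varphi\|_{L^2}^2\ge cN^2$.
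Write $\widehat m(k)=\int e^{-2ikx}\,dm$. Then $|\widehat m|\le A$ and
$|\widehat\varphi(k)|\le\min\{1,(hk)^{-2}\}$. By (S3) and Lemma~\ref{lem:est}(1),
$|\widehat m(k)|\le2k|b_Q(ik)|+C/k$ and $|b_Q(ik)|\le1$ for $k\ge N$. Plancherel's
theorem gives
\[
cN^2\le CN+CN^{12}\int_N^\infty|b_Q(ik)|^2\,\frac{dk}{k^2},
\]
and therefore
\begin{equation}\label{highfreq}
\int_N^\infty\log\bigl(1+|b_Q(ik)|^2\bigr)\frac{dk}{k^2}\ge cN^{-10}.
\end{equation}

Next, let $R=\lceil C_3\log N\rceil$, with $C_3$ large, and let
$F(s)=\kappa^{-1}\log(d_{p,Q}/d_p)$ with $s=\kappa^2$. On the disc
$|s-R^2|\le R^2/2$, both determinants are within $1/2$ of $1$. Map a fixed
half-plane $\re\kappa>\sigma>0$ containing $\Omega$ conformally onto the unit disc,
sending the center of $\Omega$ to $0$. The points with $|\kappa^2-R^2|\le R^2/2$ are
mapped to points of modulus at most $1-c/R$. Since $|d_{p,Q}-d_p|\le C$ on the
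half-plane, the three circles theorem gives $|F|\le CE^{c/R}$ at these points.
Consequently, the functional
\[
\lambda(F)=\frac1{2\pi i}\oint_{|s-R^2|=R^2/2}\frac{s^RF(s)}{(s-R^2)^{R+1}}\,ds
\]
satisfies $|\lambda(F)|\le C\,3^RE^{c/R}$.

Finally, we compute $\lambda(F)$ from \eqref{PJ}. For $y>-R^2/2$,
\[
\lambda\Bigl(\frac1{s+y}\Bigr)=\frac{y^R}{(R^2+y)^{R+1}}.
\]
This vanishes for $y=0$, so the additional multiple of $1/s$ that occurs when $p=2$
does not contribute. It lies in $[0,1]$ for $y\ge0$. For large $N$, it has modulus at
most $2^{-R}$ for $-A^2\le y\le R^2$, and it is at least $c/y$ for $y\ge N^2$. Since the
form $\int|\psi|^2\,dm$ has rank at most $N$, the function $d_{1,Q}$ has at most $N$
zeros in $\HH$, all in $(0,A]$. So the eigenvalue terms contribute at most
$CN2^{-R}$ in modulus. The integral involving $b$ contributes at most
$C(2^{-R}+e^{-cR})$. By \eqref{highfreq},
\[
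C\,3^RE^{c/R}\ge cN^{-10}-CN2^{-R}-Ce^{-cR}.
\]
For large $C_3$ and $N$, the right side is at least $N^{-11}$. Hence
$E\ge\exp(-CR^2)$.
\end{proof}

Combining Theorems~\ref{thm:barrier}, \ref{thm:super} and~\ref{thm:log} with
\eqref{PT}, we obtain the following result.

\begin{thm}\label{thm:PT}
Let $V=-\ell(\ell+1)\sech^2x$ with $\ell>0$, and let $A$ and $\Omega$ be as in
Hypothesis~\ref{hyp}. If $\ell$ is an integer, then $e_1(N)\asymp N^{-4}$ and
$e_2(N)\asymp N^{-2}$. Otherwise, for $p=1,2$ and all large $N$,
\[
\exp(-C\log^2N)\le e_p(N)\le\exp(-c\log^2N).
\]
The same statements hold if the infimum in \eqref{best} is restricted to rules with
positive weights.
\end{thm}

\begin{rem}
For $q>1$, the equation $u_t=u_{xx}-u+u^q$ has a stationary pulse with
$u^{q-1}=\frac{q+1}2\sech^2\bigl(\frac{q-1}2x\bigr)$. After rescaling $x$, its
linearization has the potential $V_\ell$ with $\ell=(q+1)/(q-1)$. For the cubic
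equation, $\ell=2$, and no admissible rule computes the regular determinant on a
disc to better than fourth order. For the quintic equation, $\ell=3/2$, and there
are rules with equally spaced nodes and positive weights whose error decays faster
than every power of $N$.
\end{rem}

\begin{thebibliography}{99}

\bibitem{BR} A.~Ben Amor and C.~Remling, \emph{Direct and inverse spectral theory of
one-dimensional Schr\"odinger operators with measures}, Integral Equations Operator
Theory 52 (2005), 395--417.

\bibitem{BD} R.~Bessonov and S.~Denisov, \emph{A spectral Szeg\H{o} theorem on the real
line}, Adv. Math. 359 (2020), 106851.

\bibitem{Bor} F.~Bornemann, \emph{On the numerical evaluation of Fredholm
determinants}, Math. Comp. 79 (2010), 871--915.

\bibitem{BE} P.~Borwein and T.~Erd\'elyi, \emph{Polynomials and Polynomial
Inequalities}, Springer, 1995.

\bibitem{DT} P.~Deift and E.~Trubowitz, \emph{Inverse scattering on the line}, Comm.
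Pure Appl. Math. 32 (1979), 121--251.

\bibitem{DJ} P.~G. Drazin and R.~S. Johnson, \emph{Solitons: An Introduction},
Cambridge University Press, 1989.

\bibitem{DK} V.~Druskin and L.~Knizhnerman, \emph{Gaussian spectral rules for the
three-point second differences: I}, SIAM J. Numer. Anal. 37 (1999), 403--422.

\bibitem{FPXZ} W.~F. Ford, J.~A. Pennline, Y.~Xu and Y.~Zhao, \emph{Asymptotic error
analysis of a quadrature method for integral equations with Green's function
kernels}, J. Integral Equations Appl. 12 (2000), no.~4.

\bibitem{GZL} E.~Gallo, J.~Zweck and Y.~Latushkin, \emph{Numerical Fredholm
determinants for matrix-valued kernels on the real line}, arXiv:2507.22875.

\bibitem{GZL2} E.~Gallo, J.~Zweck and Y.~Latushkin, \emph{Stability of Ginzburg--Landau
pulses via Fredholm determinants of Birman--Schwinger operators}, arXiv:2603.29040.

\bibitem{GLM} F.~Gesztesy, Y.~Latushkin and K.~A. Makarov, \emph{Evans functions, Jost
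functions, and Fredholm determinants}, Arch. Ration. Mech. Anal. 186 (2007), 361--421.

\bibitem{JP} R.~Jost and A.~Pais, \emph{On the scattering of a particle by a static
potential}, Phys. Rev. 82 (1951), 840--851.

\bibitem{Kar} I.~Karambal, \emph{Numerical evaluation of operator determinants},
arXiv:1210.4076.

\bibitem{KV} R.~Killip and M.~Vi\c{s}an, \emph{Orbital stability of KdV multisolitons
in $H^{-1}$}, Comm. Math. Phys. 389 (2022), 1445--1473.

\bibitem{Kot} S.~Kotani, \emph{Ljapunov indices determine absolutely continuous spectra
of stationary random one-dimensional Schr\"odinger operators}, in Stochastic Analysis
(Katata/Kyoto, 1982), North-Holland, 1984, 225--247.

\bibitem{Sac} R.~L. Sachs, \emph{Completeness of derivatives of squared Schr\"odinger
eigenfunctions and explicit solutions of the linearized KdV equation}, SIAM J. Math.
Anal. 14 (1983), 674--683.

\bibitem{SP} A.~Sidi and J.~A. Pennline, \emph{Improving the accuracy of quadrature
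method solutions of Fredholm integral equations that arise from nonlinear two-point
boundary value problems}, J. Integral Equations Appl. 11 (1999), no.~1.

\end{thebibliography}

\end{document}
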